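\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\title{Joint reconstruction of moving objects: a quasi-polynomial approximation scheme for two objects and a conditional barrier for four}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The object model of Bossmann and Ma describes multiple measurements as a sum of a few objects that move at bounded speed and deform slowly. Their ORKA algorithm extracts one object at a time, and its error bounds concern a single extraction. We study the problem of fitting $L$ objects jointly to an arbitrary data matrix with $n$ entries.

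For two objects we give a deterministic $(1+\varepsilon)$-approximation in time $\exp((\varepsilon^{-1}\log n)^{O(1)})$, up to a factor polynomial in the bit length. The bound is uniform in the speed limit and the deformation penalty.

We then prove two lower bounds, assuming the Exponential Time Hypothesis. For two or more objects, no constant factor can be guaranteed in polynomial time. For four or more objects, no constant factor can be guaranteed even in quasi-polynomial time. Both bounds hold at unit speed and use a large deformation penalty, that is, rigid or nearly rigid objects. The algorithm rests on the localization of electrical flows, and the second lower bound on matching vector families. Whether three objects admit a quasi-polynomial scheme is left open.
\end{abstract}

\section{Introduction}

A seismic record contains several waves, and a video contains a background and the things that move in front of it. In both cases the same few structures appear in every measurement, at changing positions and in slowly changing form. Only their sum is observed, and the task is to take this sum apart.

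Bossmann and Ma \cite{ORKA}, extending their shifted rank-1 model \cite{SR1}, describe such data as
\begin{align}\label{model}
\bm D=\sum_{l=1}^L\mathcal S_{\bm\lambda^l}(\bm U^l)+\text{noise}.
\end{align}
The columns of $\bm D\in\R^{M\times N}$ are the measurements. The matrix $\bm U^l$ holds the form of the $l$-th object, and $\mathcal S_{\bm\lambda^l}$ shifts its columns along a path $\bm\lambda^l$ of speed at most $C$. Changes of form are penalized with a weight $\mu$. The inverse problem posed in \cite{ORKA} asks for all $L$ objects. It is then replaced by a greedy procedure, which fits one object, subtracts it, and repeats. The error analysis covers one such step. Later versions \cite{MR,FG} make this step faster and remove its dependence on the grid. None of these results compares the final decomposition with the best possible one.

Related models are in a similar state. The shifted proper orthogonal decomposition \cite{sPOD} treats several transports jointly, and the proximal methods of \cite{Krah} come with convergence results, but the shifts are given. Convolutive nonnegative factorization can be solved in polynomial time under a separability assumption on the data \cite{DG}. On the negative side, Bulteau, Froese and Niedermeier \cite{BFN} proved that the exact least squares alignment of circular strings is NP-hard. This is the case of one rigid object without a speed limit. That hardness does not extend to approximation within a factor $2$: some aligned column is a $2$-approximate mean, so it suffices to try every column as the template. Using a few sampled inputs in this way is a classical route to approximation schemes \cite{LMW}. With two objects, however, no column needs to resemble either of them. To our knowledge, no relative error guarantee was known for the joint problem on arbitrary data, apart from exhaustive search.

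In this work we show that the joint problem can be approximated for two objects, and that it becomes harder as objects are added. Let $n=MN$.
\begin{itemize}
\item For $L=2$, all $C$ and all $\mu\in[0,\infty]$, a $(1+\varepsilon)$-approximation can be computed in quasi-polynomial time for each fixed $\varepsilon$ (Theorem \ref{thm:qptas}). Nothing is assumed about the data.
\item For every fixed $L\ge2$, the Exponential Time Hypothesis (ETH) excludes a constant factor approximation in time $\exp(o((\log n/\log\log n)^2))$ (Theorem \ref{thm:lower}(a)). Under ETH, the two object problem therefore has quasi-polynomial but not polynomial approximation complexity.
\item For every fixed $L\ge4$, ETH excludes a constant factor approximation in quasi-polynomial time. The bound increases each time $L$ doubles (Theorem \ref{thm:lower}(b)).
\end{itemize}
The lower bounds hold for $C=1$ and need $\mu\ge N^2$. They say nothing about a fixed finite $\mu$.

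The algorithm keeps the idea of \cite{ORKA} of searching for an optimal path in a layered graph. Its vertices, however, store candidate forms of the objects instead of recent shifts. We prove that a nearly optimal solution exists in which every form is computed from polylogarithmically many columns of $\bm D$. The reason is that two objects on fixed paths define a resistor network. This lets us combine the localization theorem of Schild, Rao and Srivastava \cite{SRS} with Maurey's sampling argument \cite{Pisier} and the sparsification of Cayley graphs \cite{KPS,HLMPZ}.

The lower bounds use cancellation. Objects can store information that is invisible in almost all measurements and appears only at one relative position. Two objects provide roughly logarithmically many such storage cells. Four objects provide more than any power of the logarithm, by the matching vector families of Grolmusz \cite{Grolmusz}. We read a cell with the decoding polynomial from the locally decodable codes of Efremenko \cite{Efremenko}, which build on \cite{Yekhanin}. The number of objects takes the role of the number of queries.

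Section 2 fixes the notation and collects the tools. Section 3 states the minimization problem. The algorithm is derived in Section 4, and the lower bounds are proved in Section 5.

\section{Notations and Preliminary}

We write matrices and vectors in bold, and $\bm D_{:k}$ for the $k$-th column of $\bm D$. The norm $\|\cdot\|$ is the Euclidean or Frobenius norm. Throughout, $M,N\ge2$, $n=MN$, and logarithms have base $2$. We write $X\lesssim Y$ for $X=O(Y)$.

The cyclic shift on $\R^M$ is $(\bm J\bm u)_t=\bm u_{t-1}$ with $t\in\Z_M$. For $\bm\lambda\in\Z^N$, the $k$-th column of $\mathcal S_{\bm\lambda}(\bm U)$ is $\bm J^{\bm\lambda_k}\bm U_{:k}$. With $e(x)=\exp(2\pi\ii x)$, the Fourier transform is
\begin{align*}
\hat{\bm u}(\theta)=M^{-1/2}\sum_{t\in\Z_M}\bm u_t\,e(\theta t),\qquad \theta\in\tfrac1M\Z/\Z .
\end{align*}
It is unitary, and it turns $\bm J^s$ into multiplication by $e(\theta s)$.

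We use three results from the literature. The first is the following consequence of ETH \cite{IPZ}: no deterministic algorithm decides $3$-colorability of graphs with $v$ vertices in time $2^{o(v)}$. The other two are as follows.

\begin{theorem}[Schild, Rao, Srivastava \cite{SRS}]\label{thm:srs}
Consider a graph with $v\ge2$ vertices and positive edge weights. Multiply each row of its signed edge-vertex incidence matrix by the square root of the edge weight, and let $\bm\Pi$ be the orthogonal projection onto the range of the resulting matrix. Then the entrywise absolute value of $\bm\Pi$ has spectral norm $O(\log^2v)$.
\end{theorem}

\begin{definition}
Let $S\subset\Z_m\setminus\{0\}$. Vectors $\bm a_1,\dots,\bm a_r,\bm b_1,\dots,\bm b_r\in\Z_m^d$ form an $S$-matching family of size $r$ if $\langle\bm a_j,\bm b_j\rangle=0$ for all $j$, and $\langle\bm a_j,\bm b_{j'}\rangle\in S$ for all $j\ne j'$.
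\end{definition}

\begin{theorem}[Grolmusz \cite{Grolmusz}, see also \cite{Efremenko}]\label{thm:grolmusz}
Let $m$ be a product of $t\ge2$ distinct primes. There are $c>0$ and a set $S$ with $|S|=2^t-1$ such that, for all large $d$, the space $\Z_m^d$ contains an $S$-matching family of size at least $\exp(c(\log d)^t/(\log\log d)^{t-1})$. The family is explicit and can be constructed in time $2^{O(d)}$.
\end{theorem}

We also need two sampling lemmas. The first is Maurey's argument \cite{Pisier} with rounded coefficients.

\begin{lemma}\label{lem:maurey}
Let $\bm y_1,\dots,\bm y_m$ have norm at most $Y$, let $\pi_i\in[-1,1]$, and put $T=\sum_i|\pi_i|\|\bm y_i\|$. For all integers $s,w\ge1$, there is a linear combination of at most $s$ of the $\bm y_i$ within distance $T/\sqrt s+Y/w$ of $\sum_i\pi_i\bm y_i$. Its coefficients are rationals with $O(\log(2msw))$ bits.
\end{lemma}
\begin{proof}
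Discard the vectors of norm at most $Y/(2mw)$. This changes the sum by at most $Y/(2w)$ and replaces $T$ by some $T'\le T$, which we may assume to be positive. Draw $i$ with probability $|\pi_i|\|\bm y_i\|/T'$ and form $\operatorname{sign}(\pi_i)T'\bm y_i/\|\bm y_i\|$. This estimate is unbiased and has norm $T'$. Hence some mean of $s$ draws has error at most $T/\sqrt s$. Its coefficients are bounded by $2m^2w$. Rounding them to multiples of $1/(2sw)$ adds at most $Y/(2w)$.
\end{proof}

The second lemma is a sparsification of a cyclic Cayley graph. Such results are known \cite{KPS,HLMPZ}, and the use of coinciding subset sums follows \cite{HLMPZ}. We include a proof because we need integer weights and one side condition.

\begin{lemma}\label{lem:cayley}
Let $m\le n$, $\delta_1,\dots,\delta_m\in\Z_M$ and $h_1,\dots,h_m\ge0$. Put $g_i(\theta)=|1-e(\theta\delta_i)|$. There are integers $0\le w_i\le m$, of which $O(\log^5n)$ are nonzero, such that $\sum_iw_ih_i\le4\sum_ih_i$ and
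\begin{align*}
\tfrac12\sum_ig_i(\theta)^2\le\sum_iw_ig_i(\theta)^2\le2\sum_ig_i(\theta)^2\qquad\text{for all }\theta .
\end{align*}
\end{lemma}
\begin{proof}
Let $t=\lfloor\log M\rfloor+1$. Any set of $t$ indices has two different subsets on which the $\delta_i$ have the same sum. Since $|1-e(x+y)|\le|1-e(x)|+|1-e(y)|$, one index $i$ of the set satisfies $g_i^2\le t\sum_{j}g_j^2$ for all $\theta$, where $j$ runs over the other indices of the set. Assign the set to $i$.

If $m\ge t$, some index $i$ receives at least $\frac1m\binom mt=\frac1t\binom{m-1}{t-1}$ sets. Each $j\ne i$ lies in at most $\binom{m-2}{t-2}$ of them. Adding the inequalities gives $g_i^2\le(t^3/m)\sum_jg_j^2$. For $m<t$ this is trivial. Remove $i$ and repeat. After renumbering, $g_i^2\le(t^3/i)\sum_jg_j^2$ for all $i$ and $\theta$.

Let $c$ be a large constant and $m_i=\lceil i/(ct^4)\rceil$. Independently, set $w_i=m_i$ with probability $1/m_i$ and $w_i=0$ otherwise. Each term $w_ig_i^2$ with $m_i>1$ is at most a fraction $2/(ct)$ of the expected sum. By Chernoff's bound and a union bound over the $M<2^t$ frequencies, the two-sided estimate fails with probability below $1/4$. The expected number of nonzero weights is $O(t^4\log n)$. By Markov's inequality, each of the other two claims fails with probability at most $1/4$.
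\end{proof}

\section{Model and minimization problem}

We apply the functional of \cite{ORKA} to all objects in (\ref{model}) at once.

\begin{definition}
Let $\bm D\in\mathbb Q^{M\times N}$, an integer $C\ge0$, and a rational $\mu\ge0$ be given. The $L$-object problem is to minimize
\begin{align}\label{joint}
\Big\|\bm D-\sum_{l=1}^L\mathcal S_{\bm\lambda^l}(\bm U^l)\Big\|^2+\mu\sum_{l=1}^L\sum_{k=1}^{N-1}\|\bm U^l_{:(k+1)}-\bm U^l_{:k}\|^2
\end{align}
over $\bm U^l\in\R^{M\times N}$ and $\bm\lambda^l\in\Z^N$ with $|\bm\lambda^l_{k+1}-\bm\lambda^l_k|\le C$. We also allow $\mu=\infty$, which means that the objects are rigid, i.e., each $\bm U^l$ has equal columns. The optimal value is $\OPT_\mu$. A $\rho$-approximation is a feasible solution of cost at most $\rho\OPT_\mu$.
\end{definition}

There are finitely many paths modulo $M$, and for fixed paths (\ref{joint}) is a linear least squares problem. Thus the minimum is attained. For $L=1$ the system matrix does not depend on the path, and its inverse decays exponentially. This is the basis of the $K$-approximation in \cite{ORKA}. For $L\ge2$ the system matrix depends on the paths and is singular, so that argument is not available.

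Large penalties and rigid objects are essentially interchangeable.

\begin{lemma}\label{lem:freeze}
Let $0<\mu<\infty$. Replacing every column of each $\bm U^l$ by $\bm U^l_{:1}$ increases the cost by a factor of at most $1+LN^2/\mu$. In particular, $\OPT_\mu\le\OPT_\infty\le(1+LN^2/\mu)\OPT_\mu$.
\end{lemma}
\begin{proof}
Write (\ref{joint}) as $X+\mu Y$. The replacement changes the sum of the objects by a matrix of squared norm at most $LN^2Y$. By the Cauchy--Schwarz inequality, $(\sqrt X+\sqrt{LN^2Y})^2\le(1+LN^2/\mu)(X+\mu Y)$.
\end{proof}

For two objects on fixed paths we use a more convenient form. Put $\delta_k=\bm\lambda^1_k-\bm\lambda^2_k$ and $\bm d_k=\bm J^{-\bm\lambda^2_k}\bm D_{:k}$. Let $\bm p_k,\bm q_k$ be the columns of $\bm U^1,\bm U^2$, and let $\bm U$ denote the sequence of pairs $(\bm p_k,\bm q_k)$. With the forward difference $\Delta$ in $k$, the cost is
\begin{align}\label{two}
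\mathcal F_{\bm d}(\bm U)=\|\mathcal A\bm U-\bm d\|^2+\mu\|\Delta\bm U\|^2,\qquad(\mathcal A\bm U)_k=\bm J^{\delta_k}\bm p_k+\bm q_k .
\end{align}
We denote its minimum over $\bm U$ by $\mathcal F^*_{\bm d}$.

\section{Two objects: algorithm and theory}

Our aim is a list of vectors that can be written down without knowing the paths and contains all columns of a nearly optimal solution. Until the proof of Theorem \ref{thm:qptas}, we assume that $0<\mu<\infty$ and that $\sqrt\mu$ is rational.

\begin{definition}
Identify $\bm u\in\R^M$ with the circulant matrix $\sum_t\bm u_t\bm J^t$. A vector is $K$-generated by a collection of vectors if it occurs in a sequence of at most $K$ circulant matrices, each of which is
\begin{itemize}
\item a member of the collection, a power of $\bm J$, or $\sqrt\mu\,\bm I$, or
\item the sum, difference or product of two earlier terms, or the Moore--Penrose inverse of an earlier term.
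\end{itemize}
\end{definition}

A rational scalar with $b$ bits is $O(b)$-generated. If a vector is $K$-generated by vectors that are themselves $K'$-generated, it is $KK'$-generated. The columns of $\bm D$ have at most $(nK)^{O(K)}$ different $K$-generated vectors.

We first construct a solution of this kind that loses a polylogarithmic factor. Each frequency has its own time scale on which the two objects can be told apart, and this scale varies along the paths. The construction therefore runs through all dyadic scales.

\begin{lemma}\label{lem:coarse}
For all $\delta_1,\dots,\delta_N$ and all $\bm d_1,\dots,\bm d_N\in\R^M$, there is a $\bm U$ with $\mathcal F_{\bm d}(\bm U)\lesssim(\log n)^3\mathcal F^*_{\bm d}$ such that every $\bm p_k$ and $\bm q_k$ is $(\log n)^{O(1)}$-generated by $\bm d_1,\dots,\bm d_N$.
\end{lemma}
\begin{proof}
\emph{Step 1: eliminating the second object.} Let $b=\min(N,\lceil\sqrt\mu\rceil)$ and $\nu=\mu/b$. Split $\{1,\dots,N\}$ into consecutive blocks $B_0,B_1,\dots$ with $b\le|B_\beta|<2b$. Then
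\begin{align}\label{blocks}
|B_\beta|-1\le8\nu,\qquad\text{and}\qquad\nu\le b\ \text{ if there is more than one block.}
\end{align}
Indeed, the blocks are singletons if $b=1$, and $b^2\le4\mu$ otherwise.

Let $(\bm p^*_k,\bm q^*_k)$ minimize (\ref{two}). Put $\mathcal E_k(\bm x)=\bm d_k-\bm J^{\delta_k}\bm x$ and $\bm r_k=\mathcal E_k(\bm p^*_k)-\bm q^*_k$. Choose $k_\beta\in B_\beta$ with $\|\bm r_{k_\beta}\|$ minimal, and define
\begin{align*}
\phi_\beta(\bm x)&=\sum_{k\in B_\beta\setminus\{k_\beta\}}\|\mathcal E_k(\bm x)-\mathcal E_{k_\beta}(\bm x)\|^2+\nu\|\mathcal E_{k_{\beta+1}}(\bm x)-\mathcal E_{k_\beta}(\bm x)\|^2,\\
\mathcal G((\bm x_\beta))&=\nu\sum_\beta\|\bm x_{\beta+1}-\bm x_\beta\|^2+\sum_\beta\phi_\beta(\bm x_\beta).
\end{align*}
Terms that refer to a block after the last one are omitted. Each $\phi_\beta$ is a sum of terms $\|(\bm I-\bm J^\delta)\bm x-\bm y\|^2$ with weights $1$ or $\nu$. The total weight is at most $9\nu$, and each $\bm y$ is $O(1)$-generated.

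Put $\bm x^*_\beta=\bm p^*_{k_\beta}$. For $k\in B_\beta\cup B_{\beta+1}$,
\begin{align*}
\mathcal E_k(\bm x^*_\beta)-\mathcal E_{k_\beta}(\bm x^*_\beta)=\bm r_k-\bm r_{k_\beta}+(\bm q^*_k-\bm q^*_{k_\beta})+\bm J^{\delta_k}(\bm p^*_k-\bm p^*_{k_\beta}).
\end{align*}
The squared norms of the last two terms are at most $4/\nu$ times the penalty paid within these two blocks. With (\ref{blocks}) and the choice of the $k_\beta$, this gives $\mathcal G((\bm x^*_\beta))\lesssim\mathcal F^*_{\bm d}$.

Conversely, let any $(\bm x_\beta)$ be given and put $\bm x'_\beta=\mathcal E_{k_\beta}(\bm x_\beta)$. Let $\bm U$ equal $(\bm x_\beta,\bm x'_\beta)$ at the first index of $B_\beta$. Interpolate linearly in between, and keep $\bm U$ constant on the last block. We have
\begin{align*}
\|\bm x'_{\beta+1}-\bm x'_\beta\|\le\|\bm x_{\beta+1}-\bm x_\beta\|+\|\mathcal E_{k_{\beta+1}}(\bm x_\beta)-\mathcal E_{k_\beta}(\bm x_\beta)\|,
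\end{align*}
so the penalty of $\bm U$ is $O(\mathcal G)$. The residual at $k\in B_\beta$ is $\mathcal E_k(\bm x_\beta)-\mathcal E_{k_\beta}(\bm x_\beta)$ plus an interpolation term. That term has norm at most $\|\bm x_{\beta+1}-\bm x_\beta\|+\|\bm x'_{\beta+1}-\bm x'_\beta\|$ and occurs at no more than $8\nu$ indices of the block. Hence $\mathcal F_{\bm d}(\bm U)\lesssim\mathcal G((\bm x_\beta))$. It remains to find $(\log n)^{O(1)}$-generated vectors $\bm x_\beta$ with $\mathcal G((\bm x_\beta))\lesssim(\log n)^3\mathcal G((\bm x^*_\beta))$.

\emph{Step 2: the construction.} Extend the index range to $0,\dots,2^H$, where $1\le H\lesssim\log n$, by setting $\phi_\beta=0$ and continuing $\bm x^*_\beta$ constantly. A node of level $j\in\{0,\dots,H\}$ is a pair $a=(j,m_a)$, where $m_a$ is an index divisible by $2^j$. Its window is $W_a=\{\beta:|\beta-m_a|\le2^j\}$. Its parents are the one or two nodes of level $j+1$ whose index is within $2^j$ of $m_a$. A window is contained in the windows of the parents. Each index lies in at most three windows per level, and each node has at most three children.

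Apply Lemma \ref{lem:cayley} to the terms of $\sum_{\beta\in W_a}\phi_\beta$, separately for the two kinds of weights. For a term of $\phi_\beta$, let $h_i$ be its value at $\bm x^*_\beta$. Call the reweighted sum $\tilde\phi_a$. The two nodes of level $H$ have the same window, and we use the same sum for both. For them, let $\bm z_a$ be the minimizer of $\tilde\phi_a$ of least norm. For a node of level $j<H$, let $\bar{\bm z}_a$ be the mean of the values at its parents, and set
\begin{align*}
\bm z_a=\arg\min_{\bm x}\ \nu_j\|\bm x-\bar{\bm z}_a\|^2+\tilde\phi_a(\bm x),\qquad\nu_j=2^{-j}\nu .
\end{align*}
Finally, let $\bm x_\beta=\bm z_{(0,\beta)}$. This vector depends on at most three nodes per level. Each node requires the solution of one circulant normal equation with $O(\log^5n)$ terms. Thus $\bm x_\beta$ is $(\log n)^{O(1)}$-generated.

\emph{Step 3: the estimate.} All functions above are sums over frequencies. Fix one frequency and denote Fourier coefficients by non-bold letters. Let $V_a$ and $\tilde V_a$ be the coefficients of $|x|^2$ in $\sum_{\beta\in W_a}\phi_\beta$ and in $\tilde\phi_a$, so that $V_a/2\le\tilde V_a\le2V_a$. If they vanish at level $H$, then all $\phi_\beta$ are constant at this frequency, and all $x_\beta$ are zero, which is optimal. Assume otherwise.

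Write $\tilde\phi_a=\tilde V_a|x-t_a|^2+\text{const}$, with $t_a=0$ if $\tilde V_a=0$. For $a$ of level $j$ define
\begin{align*}
\gamma_a=\frac{\nu_j\tilde V_a}{\nu_j+\tilde V_a},\qquad\alpha_a=\frac{\tilde V_a}{\nu_j+\tilde V_a}.
\end{align*}
Then $z_a=\alpha_at_a+(1-\alpha_a)\bar z_a$ for $j<H$, and $z_a=t_a$ for $j=H$. Moreover, $\gamma_a=\nu_j\alpha_a=\tilde V_a(1-\alpha_a)$, and $\gamma_a\le4\gamma_{a'}$ for every parent $a'$ of $a$.

Let $\kappa_a$ be the sum of $\nu|x^*_{\beta+1}-x^*_\beta|^2$ over $\beta,\beta+1\in W_a$, plus the terms of $\tilde\phi_a$, each evaluated at its own $x^*_\beta$. Let $\kappa$ be the sum of $\kappa_a$ over all nodes. By Lemma \ref{lem:cayley}, the sum of $\kappa$ over all frequencies is $O(H)\,\mathcal G((\bm x^*_\beta))$.

If $\tilde V_a>0$, the normal equation expresses $t_a$ as a convex combination of the $x^*_\beta$ with $\beta\in W_a$, plus a contribution of the residuals of the sampled terms. By the Cauchy--Schwarz inequality, this contribution has squared modulus at most $\kappa_a/\tilde V_a$. Two values $x^*_\beta$ in the window have squared distance at most $2\kappa_a/\nu_j$. Therefore
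\begin{align}\label{local}
\gamma_a|t_a-x^*_\beta|^2\le4\kappa_a\qquad(\beta\in W_a).
\end{align}

Let $a$ have level $j<H$. Unrolling the recursion writes $\bar z_a$ as a convex combination of the values $t_{a''}$ at its ancestors. The weight that reaches $a''$ through its child $a'$ is at most $1$ if $a'=a$, and at most $1-\alpha_{a'}$ otherwise. By convexity,
\begin{align*}
\gamma_a|\bar z_a-x^*_{m_a}|^2\le\sum_{(a',a'')}\tilde V_a(1-\alpha_{a'})\,|t_{a''}-x^*_{m_a}|^2 ,
\end{align*}
where $a'$ is $a$ or an ancestor of $a$, and $a''$ is a parent of $a'$. Now sum over the nodes $a$ of level $j$. For fixed $a'$, the numbers $\tilde V_a$ that occur add up to at most $12\tilde V_{a'}$. Since $\tilde V_{a'}(1-\alpha_{a'})=\gamma_{a'}\le4\gamma_{a''}$, inequality (\ref{local}) yields
\begin{align}\label{level}
\sum_{a\text{ of level }j}\gamma_a|\bar z_a-x^*_{m_a}|^2\lesssim\kappa .
\end{align}

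Let $x^{(j)}$ be the piecewise linear interpolant of the values $z_a$ of level $j$. Then $x^{(H)}$ is constant, and $x^{(j)}-x^{(j+1)}$ interpolates the values $z_a-\bar z_a=\alpha_a(t_a-\bar z_a)$. By (\ref{local}) and (\ref{level}),
\begin{align*}
\nu\|\Delta(x^{(j)}-x^{(j+1)})\|^2\le4\sum_{a\text{ of level }j}\gamma_a|t_a-\bar z_a|^2\lesssim\kappa .
\end{align*}
Hence $\nu\|\Delta x^{(0)}\|^2\lesssim H^2\kappa$.

For $a=(0,\beta)$ we have $\tilde V_a\lesssim\nu$, because each $\phi_\beta$ has total weight at most $9\nu$. Thus $V_a\lesssim\gamma_a$. As $x_\beta$ lies on the segment between $t_a$ and $\bar z_a$, (\ref{local}) and (\ref{level}) give $\sum_\beta V_{(0,\beta)}|x_\beta-x^*_\beta|^2\lesssim\kappa$. Finally, $\phi_\beta(x_\beta)\le2\phi_\beta(x^*_\beta)+2V_{(0,\beta)}|x_\beta-x^*_\beta|^2$. Summing over all frequencies proves $\mathcal G((\bm x_\beta))\lesssim H^3\mathcal G((\bm x^*_\beta))$.
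\end{proof}

Next we reduce the factor to $1+\varepsilon$. An iterative refinement is unsuitable, since every round would multiply the length of the generating sequences. Instead we approximate the optimal residual in one step, remove it from the data, and use Lemma \ref{lem:coarse} a second time.

\begin{lemma}\label{lem:fine}
Let $0<\varepsilon\le1$. For all $\delta_k$ and $\bm d_k$, there is a $\bm U$ with $\mathcal F_{\bm d}(\bm U)\le(1+\varepsilon)\mathcal F^*_{\bm d}$ such that every $\bm p_k$ and $\bm q_k$ is $(\varepsilon^{-1}\log n)^{O(1)}$-generated by $\bm d_1,\dots,\bm d_N$. The exponent is an absolute constant.
\end{lemma}
\begin{proof}
Call a vector, or a pair of vectors, short if it is $(\varepsilon^{-1}\log n)^{O(1)}$-generated. The exponent will increase only a fixed number of times. Let $\bm U^*$ be a minimizer, $F=\mathcal F^*_{\bm d}$, and $\eta^2=c\varepsilon/\log^3n$ for a small constant $c$.

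\emph{Step 1: the optimal residual.} Put $\mathcal B\bm U=(\mathcal A\bm U,\sqrt\mu\,\Delta\bm U)$. Regard the entries of the $\bm p_k$ and of the $-\bm q_k$ as potentials on $2n$ vertices. Every entry of $\mathcal B\bm U$ is a difference of two potentials, multiplied by $1$ or $\sqrt\mu$. Hence Theorem \ref{thm:srs} applies to the orthogonal projection $\bm\Pi$ onto the range of $\mathcal B$.

Let $\bm U^0$ come from Lemma \ref{lem:coarse}. Its residual $\bm r^0=\mathcal B\bm U^0-(\bm d,\bm0)$ consists of $3N-2$ short blocks $\bm r^0_f\in\R^M$. The optimal residual is $\bm r^*=(\bm I-\bm\Pi)\bm r^0$. The projection commutes with the simultaneous shift of all blocks, so
\begin{align*}
\bm r^*_f=\sum_{f'}\sum_{s\in\Z_M}\pi_{ff's}\,\bm J^s\bm r^0_{f'},\qquad|\pi_{ff's}|\le1 .
\end{align*}
Let $T_f=\sum_{f',s}|\pi_{ff's}|\|\bm r^0_{f'}\|$. Apply the entrywise absolute value of $\bm I-\bm\Pi$ to the vector that is constant, equal to $\|\bm r^0_{f'}\|$, on each block $f'$. The result equals $T_f$ throughout block $f$. By Theorem \ref{thm:srs},
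\begin{align*}
\sum_fT_f^2\lesssim(\log n)^4\|\bm r^0\|^2\lesssim(\log n)^7F .
\end{align*}
Use Lemma \ref{lem:maurey} on each block, with $O(\eta^{-2}\log^7n)$ terms and $w=(n/\eta)^{O(1)}$. We obtain an approximation $(\bm y,\sqrt\mu\,\bm g)$ of $\bm r^*$ with short $\bm y_k,\bm g_k$ and
\begin{align}\label{resid}
\|\bm y-(\mathcal A\bm U^*-\bm d)\|^2+\mu\|\bm g-\Delta\bm U^*\|^2\le\eta^2F .
\end{align}
In particular, $\mu\|\bm g\|^2\le4F$.

\emph{Step 2: summing the increments.} The partial sums of $\bm g$ need not be short. Pad $\bm g$ with zeros to a length that is a power of two, and expand it in Haar functions:
\begin{align*}
\bm g_k=\sum_\psi\psi(k)\bm c_\psi,\qquad\bm c_\psi=\frac1{|I_\psi|}\sum_{k\in I_\psi}\psi(k)\bm g_k .
\end{align*}
Here $\psi$ takes the values $\pm1$ on its support $I_\psi$, and the constant function is included. Apply Lemma \ref{lem:maurey} with $s$ terms to each $\bm c_\psi$. The quantity $T^2$ in that lemma is at most $|I_\psi|^{-1}\sum_{k\in I_\psi}\|\bm g_k\|^2$. So the approximations $\tilde{\bm c}_\psi$ satisfy
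\begin{align*}
\sum_\psi|I_\psi|\,\|\tilde{\bm c}_\psi-\bm c_\psi\|^2\lesssim\Big(\frac1s+\frac N{w^2}\Big)(\log n)\|\bm g\|^2 .
\end{align*}
Define $\bm X_k=\sum_\psi\tilde{\bm c}_\psi\sum_{j<k}\psi(j)$. For each $k$, only $O(\log n)$ of the inner sums are nonzero. With suitable $s=O(\eta^{-2}\log n)$ and $w=(n/\eta)^{O(1)}$, every $\bm X_k$ is short. By orthogonality of the Haar functions, $\mu\|\Delta\bm X-\bm g\|^2\le\eta^2F$.

\emph{Step 3: the correction.} The data $\bm d'=\bm d+\bm y-\mathcal A\bm X$ consist of short vectors. By (\ref{resid}) and Step 2, $\mathcal F_{\bm d'}(\bm U^*-\bm X)\le5\eta^2F$. Lemma \ref{lem:coarse}, applied to $\bm d'$, gives a sequence $\bm U'$ of short pairs with $\mathcal F_{\bm d'}(\bm U')\lesssim(\log n)^3\eta^2F$.

Set $\bm U=\bm X+\bm U'$. The vector $\mathcal B(\bm U-\bm U^*)$ is the difference of the residuals of $\bm U'$ and $\bm U^*-\bm X$ for the data $\bm d'$. It is also orthogonal to $\bm r^*$. Therefore
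\begin{align*}
\mathcal F_{\bm d}(\bm U)=F+\|\mathcal B(\bm U-\bm U^*)\|^2\le\big(1+O(\eta^2\log^3n)\big)F\le(1+\varepsilon)F .
\end{align*}
\end{proof}

The two proofs use the optimal solution to choose their samples. The algorithm does not need to know these choices, because it lists all possible outcomes.

\begin{definition}
Let $\mathcal L_K$ be the set of vectors that are $K$-generated by the columns of $\bm D$. The $K$-candidate graph has the vertices $(k,s,t,\bm p,\bm q)$ with $1\le k\le N$, $s,t\in\Z_M$ and $\bm p,\bm q\in\mathcal L_K$. Such a vertex has weight $\|\bm D_{:k}-\bm J^s\bm p-\bm J^t\bm q\|^2$. It has an edge to $(k+1,s',t',\bm p',\bm q')$ if $s'-s$ and $t'-t$ have representatives in $[-C,C]$. The edge has weight $\mu(\|\bm p'-\bm p\|^2+\|\bm q'-\bm q\|^2)$.
\end{definition}

\begin{algorithm}[h]
\KwData{data $\bm D$, parameters $\mu$, $C$, $\varepsilon$}
\KwResult{objects $\mathcal S_{\bm\lambda^1}(\bm U^1)$ and $\mathcal S_{\bm\lambda^2}(\bm U^2)$}
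Choose $K=(\varepsilon^{-1}\log n)^{O(1)}$ according to Lemma \ref{lem:fine}\;
List $\mathcal L_K$ and build the $K$-candidate graph\;
Find a path of least total weight from layer $1$ to layer $N$\;
Read off the columns of $\bm U^1,\bm U^2$ and lift the shifts to $\Z$\;
\caption{Joint reconstruction of two objects}
\end{algorithm}

\begin{theorem}\label{thm:qptas}
For every rational $\bm D$, every $C\ge0$, every rational or infinite $\mu\ge0$ and every $0<\varepsilon\le1$, a $(1+\varepsilon)$-approximation of the $2$-object problem can be computed deterministically in time
\begin{align*}
\exp\big((\varepsilon^{-1}\log n)^{O(1)}\big)\cdot\ell^{O(1)},
\end{align*}
where $\ell$ is the bit length of the input. The constants are absolute.
\end{theorem}
\begin{proof}
The case $\mu=0$ is trivial. For $\mu=\infty$, solve the problem with the penalty $\lceil2N^2/\varepsilon\rceil$ and apply Lemma \ref{lem:freeze}. For finite $\mu$, a change by a factor of at most $1+\varepsilon$ makes $\sqrt\mu$ rational. These losses are absorbed by dividing $\varepsilon$ by a constant.

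A path through the graph gives a feasible solution whose cost is the weight of the path. Apply Lemma \ref{lem:fine} to an optimal pair $\bm\lambda^1,\bm\lambda^2$. Each $\bm d_k$ is $3$-generated by the columns of $\bm D$. So the graph contains a path of weight at most $(1+\varepsilon)\OPT_\mu$.

The graph is acyclic and has size $(nK)^{O(K)}$. Each operation in a generating sequence preserves rationality and multiplies the bit length by at most $M^{O(1)}$. The total time is thus $(nK)^{O(K)}\ell^{O(1)}$.
\end{proof}

\begin{remark}
The proofs use only that the shifts form a finite abelian group. With $\Z_{M_1}\times\Z_{M_2}$ in place of $\Z_M$, Theorem \ref{thm:qptas} holds for videos with two moving and deforming layers, such as a background and a foreground.
\end{remark}

\section{Lower bounds}

We now encode graph coloring in the $L$-object problem. In this section, constants may depend on $L$ and on the modulus $m$.

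\begin{lemma}\label{lem:reduction}
Fix $L\ge2$, $m$, and $S\subset\Z_m\setminus\{0\}$ with $|S|\le L-1$. Suppose we are given an $S$-matching family of size $r$ in $\Z_m^d$, integers $1\le k\le r$ and $\rho\ge1$, and a graph $\Gamma$ with $rk$ vertices. Then we can compute a number $\tau>0$ and a rational matrix $\bm D$ with
\begin{align*}
\log n=O\big((d+k)\log(2rd\rho)\big)
\end{align*}
in time $n^{O(1)}$, such that the following holds for $C=1$ and every $\mu\in[N^2,\infty]$. If $\Gamma$ is $3$-colorable, then $\OPT_\mu\le\tau$. Otherwise $\OPT_\mu>\rho\tau$.
\end{lemma}

The proof fills the next three subsections. The colors are stored at \emph{memory frequencies}, where the objects cancel unless their relative position addresses the right cell. Each test column reads two colors and compares them. The main difficulty is that a solution may use any forms and any shifts. We add strong \emph{pilot frequencies}, which force every cheap solution to use the intended addresses.

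\subsection{Construction of the data}

Let $B=c_0\rho r^5d$ with a large integer constant $c_0$. Let $B_0,\dots,B_4$ be the smallest powers of $5,7,11,13,17$ that exceed $B$. Define
\begin{align*}
Q=B_0^{2k+1},\quad P_t=B_t^d\ \ (1\le t\le4),\quad P=P_1P_2P_3P_4,\quad M'=3QP,\quad M=2^{h+1}M',
\end{align*}
where $h$ is minimal with $2^h>(2M')^L$. The residues of a shift modulo $2^{h+1},3,Q,P_1,\dots,P_4$ can be chosen independently.

We use the following observation for each base $B_t$. Given $y_1,\dots,y_g\in[0,1)$, the integer $s=\sum_i\lfloor B_ty_i\rfloor B_t^{i-1}$ satisfies
\begin{align}\label{digits}
sB_t^{-i}=y_i+O(1/B)\pmod1,\qquad i=1,\dots,g.
\end{align}

\emph{Memory frequencies.} Represent the entries of the matching vectors by $0,\dots,m-1$. For $1\le t\le4$ put $\alpha_{tj}=\sum_{i=1}^d(\bm a_j)_iB_t^{-i}$. Let $w_{tj}$ be the integer that (\ref{digits}) assigns to $\bm b_j/m$ in base $B_t$. Then $\alpha_{tj}w_{tj'}=\langle\bm a_j,\bm b_{j'}\rangle/m+O(d/B)$ modulo $1$. Since $|S|\le L-1$, we can write
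\begin{align*}
\chi(z)=\prod_{s\in S}\frac{z-e(s/m)}{1-e(s/m)}=\sum_{l=1}^L\chi_lz^{l-1}.
\end{align*}
It follows that
\begin{align}\label{decode}
\chi(e(\alpha_{tj}w_{tj'}))=O(d/B)+\begin{cases}1&j=j'\\0&j\ne j'.\end{cases}
\end{align}
Let $\xi_i=B_0^{-i}$ and $\xi_*=\xi_{2k+1}$. For $1\le j\le r$ and $1\le i\le k$, the memory frequencies are grouped into cells as follows.
\begin{center}
\begin{tabular}{ll}
cell&frequencies\\\hline
$(1,j)$&$\alpha_{1j}+\xi_1,\ \dots,\ \alpha_{1j}+\xi_k$\\
$(2,j)$&$\alpha_{2j}+\xi_{k+1},\ \dots,\ \alpha_{2j}+\xi_{2k}$\\
$(3,i)$&$\alpha_{3i}+\xi_i-\xi_*$\\
$(4,i)$&$\alpha_{4i}+\xi_{k+i}-\xi_*+1/3$
\end{tabular}
\end{center}

\emph{Test columns.} Label the vertices of $\Gamma$ by the pairs $(j,i)$. A test is a triple $f=(v,v',\beta)$. We use the test $(v,v',1)$ for each edge $vv'$, and the tests $(v,v,0)$ and $(v,v,2)$ for each vertex $v$. If $v=(j,i)$ and $v'=(j',i')$, the test \emph{reads} the cells $(1,j)$, $(2,j')$, $(3,i)$ and $(4,i')$. Its address $w_f\in\Z_P$ has the residues $w_{1j},w_{2j'},w_{3i},w_{4i'}$ modulo $P_1,\dots,P_4$.

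The test column $\bm z_f$ has Fourier coefficient $1$ at the frequencies of the cells it reads, and $0$ at the other memory frequencies. Its coefficients at the pilot frequencies are given in the next table, in units of $A=M^{L+4}$. The table also lists the intended coefficients of the $L$ objects, in the same units. Here $\bm e_l$ is the $l$-th unit vector.
\begin{center}
\begin{tabular}{llll}
pilot&frequency&intended coefficients&value in test $f$\\\hline
clock, $1\le p\le h$&$2^{-p}$&$(1,2,\dots,2^{L-1})$&$2^L-1$\\
address, $1\le l\le L$&$(2l-1)2^{-h}+1/P$&$\bm e_l$&$e((l-1)w_f/P)$\\
tie, $2\le l\le L$&$(2l-1)2^{-h}+1/(3Q)$&$\bm e_1-\bm e_l$&$0$\\
choice&$2^{-h-1}+1/3$&$\bm e_1+\ii\sqrt3\,\bm e_2$&$(1+\ii\sqrt3)\,e(\beta/3)$
\end{tabular}
\end{center}

\emph{Calibration columns.} There is one calibration column $\bm z_f$ for each $\bm x_f\in\{0,\dots,2^h-1\}^L$. Its pilot values are those produced by the intended coefficients when the shift of object $l$ is $x_f^l$ modulo $2^{h+1}$ and $0$ modulo $M'$. Its memory values are zero. For tests we set $\bm x_f=\bm0$.

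The listed frequencies are distinct, and none is the negative of another. This follows by comparing their components for the coprime factors of $M$, and their digits in the bases $B_t$. Only $1/2$ is its own negative, and all values there are real. We obtain real vectors by using conjugate values at the negatives and zero at all remaining frequencies.

For forms $\bm u^1,\dots,\bm u^L\in\R^M$ and arbitrary shifts $s_f^l$, put
\begin{align*}
E_f=\Big\|\bm z_f-\sum_l\bm J^{s^l_f}\bm u^l\Big\|,\qquad\Phi=\sum_{f\text{ test}}E_f^2+M^{-2L-2}\sum_{f\text{ calibration}}E_f^2 .
\end{align*}

\subsection{Colorings and cheap solutions}

\begin{lemma}\label{lem:yes}
If $\Gamma$ is $3$-colorable, there are forms of norm $M^{O(1)}$ and shifts with $\Phi\lesssim r^6d^2/B^2$.
\end{lemma}
\begin{proof}
Write the colors as $y_v\in\{0,\frac13,\frac23\}$. Give the forms their intended pilot coefficients. At the $i$-th frequency of the cells $(1,j)$ and $(2,j)$, give $\bm u^l$ the coefficient $\chi_le(-y_{(j,i)})$. In the cells $(3,i)$ and $(4,i)$, give it the coefficient $\chi_l$.

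Consider a test $f=(v,v',\beta)$ with $v=(j,i)$ and $v'=(j',i')$. By (\ref{digits}), there is a $\sigma\in\Z_{3Q}$ with $\sigma/3=y_v-y_{v'}$ modulo $1$ and, up to $O(1/B)$ modulo $1$,
\begin{align*}
\xi_*\sigma=y_v,\qquad\xi_g\sigma=y_{(j,g)},\qquad\xi_{k+g}\sigma=y_{(j',g)}\qquad(1\le g\le k).
\end{align*}
The coloring is proper, so $\sigma-\beta\equiv\epsilon\pmod3$ for some $\epsilon\in\{0,1\}$. Let $s_f^l\equiv(l-1)w_f\pmod P$ and $s^l_f\equiv\sigma\pmod{3Q}$. Modulo $2^{h+1}$, let $s_f^2\equiv2^h\epsilon$ and let the other shifts vanish.

All pilot values are then met exactly. For the choice pilot this is the identity $(1-\ii\sqrt3)e(1/3)=1+\ii\sqrt3$. By (\ref{decode}) and the choice of $\sigma$, every memory value is met up to $O(d/B)$. There are $O(r^2)$ memory frequencies and $O(r^4)$ tests, which gives the stated contribution.

In the calibration columns we use the shifts that define them. Only the memory frequencies contribute, so $E_f^2\lesssim M$. There are at most $M^L$ such columns, and they add $O(M^{-L-1})\lesssim B^{-2}$ to $\Phi$.
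\end{proof}

\begin{lemma}\label{lem:no}
Let $\eta=c_1/r^2$ with a small constant $c_1>0$. If some forms and shifts satisfy $\Phi\le\eta^2$, then $\Gamma$ is $3$-colorable.
\end{lemma}
\begin{proof}
Every Fourier coefficient is met up to $\eta$ in the tests and up to $M^{L+1}$ in the calibration columns. In units of $A$, all pilot values are thus met up to $M^{-3}$. For the pilot under discussion, we write $c_l$ for the coefficient of $\bm u^l$ in these units. We may translate a form and compensate in all of its shifts. So assume that the calibration column with $\bm x_f=\bm0$ has zero shifts.

\emph{Step 1: after renumbering the objects, $s^l_f\equiv x^l_f\pmod{2^h}$ in every column.} Suppose the congruences hold modulo $2^{p-1}$, and consider the clock frequency $2^{-p}$. In the $2^L$ calibration columns with $\bm x_f\in\{0,2^{p-1}\}^L$, the fitted value is a signed sum $\sum_l\pm c_l$. The prescribed values are the $2^L$ odd integers of modulus below $2^L$. Hence every sign pattern occurs exactly once.

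Comparing two patterns that differ in one sign shows that each $c_l$ is within $M^{-3}$ of an integer $c'_l$. The signed sums of the $c'_l$ are exactly these odd integers, and $\sum_lc'_l=2^L-1$. So the subset sums of the $c_l'$ are $0,\dots,2^L-1$. This forces $(c'_l)$ to be a permutation of $(1,2,\dots,2^{L-1})$.

For $p=1$, renumber the objects so that $c'_l=2^{l-1}$. For $p>1$, take the column with $\bm x_f=2^{p-2}\bm e_l$. There object $l$ has phase $\pm\ii$ and the others have phase $\pm1$. The imaginary part gives $c_l'=2^{l-1}$.

In an arbitrary column, $e(s_f^l2^{-p})=\pm e(x_f^l2^{-p})$. Suppose a minus sign occurs, and let $l$ be the largest index with one. The fitted value then misses the prescribed value by at least
\begin{align*}
2\Big(2^{l-1}-\sum_{l'<l}2^{l'-1}\Big)-LM^{-3}=2-LM^{-3}.
\end{align*}
This is impossible, so the congruences hold modulo $2^p$.

\emph{Step 2: at the other pilots, $|c_l|$ has its intended value up to $M^{-2}$.} Such a frequency is the sum of an element of $\frac1{M'}\Z$ and a dyadic fraction $\kappa$ of order $2^h$ or $2^{h+1}$. Consider the $2^h$ calibration columns with $\bm x_f=t\bm e_l$. By Step 1, their shifts are determined by $t$, by the residues modulo $M'$, and by one top bit per object. Since $(2M')^L<2^h$, two columns $t\ne t'$ agree in all these residues and bits.

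Their fitted values differ in modulus by $|c_l|\,|e(\kappa t)-e(\kappa t')|$. Their prescribed values differ by the same expression with the intended coefficient in place of $c_l$. The claim follows from $|e(\kappa t)-e(\kappa t')|\ge4/M$.

\emph{Step 3: the shifts in the tests.} By Steps 1 and 2, the address and tie pilots give, in every test,
\begin{align*}
c_l\,e\Big(\frac{s_f^l-(l-1)w_f}P\Big)=1+O(M^{-2}),\qquad c_1+c_l\,e\Big(\frac{s_f^l-s_f^1}{3Q}\Big)=O(M^{-2}),
\end{align*}
respectively. The coefficients shown have modulus close to $1$, and distinct $M$-th roots of unity are at least $4/M$ apart. Hence $s_f^l-(l-1)w_f$ modulo $P$ and $s_f^l-s_f^1$ modulo $3Q$ do not depend on the test. After translating the forms by multiples of $2^{h+1}$, we have
\begin{align}\label{forced}
s_f^l\equiv(l-1)w_f\pmod P,\qquad s_f^l\equiv\sigma_f\pmod{3Q}
\end{align}
for certain $\sigma_f$.

The choice pilot now gives $(\pm c_1\pm c_2)\,e((\sigma_f-\beta)/3)=1+\ii\sqrt3+O(M^{-2})$. The square of the first factor takes at most two values. So $\sigma_f-\beta$ takes at most two values modulo $3$. Every two-element subset of $\Z_3$ is a translate of $\{0,1\}$. After a common translation of the forms by a multiple of $M/3$, every test $f=(v,v',\beta)$ satisfies
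\begin{align}\label{choice}
\sigma_f-\beta\in\{0,1\}\pmod3 .
\end{align}

\emph{Step 4: the coloring.} Let $\theta=\alpha_{tj}+\xi$ be a frequency of the cell $(t,j)$, where $\xi\in\frac1{3Q}\Z$. By (\ref{forced}), its fitted value in a test that reads this cell is
\begin{align*}
e(\xi\sigma_f)\sum_l\hat{\bm u}^l(\theta)\,e((l-1)\alpha_{tj}w_{tj}).
\end{align*}
The sum does not depend on $f$, and the value is within $\eta$ of $1$. Hence $\xi\sigma_f$ is constant modulo $1$, up to $O(\eta)$, over all tests that read the cell. The remaining equations are understood modulo $1$.

Apply this to the $i$-th frequency of cell $(1,j)$ and to cell $(3,i)$, and subtract. For each $v=(j,i)$ we obtain a number $y_v$ with $\xi_*\sigma_f=y_v+O(\eta)$ in all tests whose first vertex is $v$. In the same way, the cells of types $2$ and $4$ give numbers $y'_{v'}$ with $(\xi_*-\frac13)\sigma_f=y'_{v'}+O(\eta)$ in all tests whose second vertex is $v'$. Thus
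\begin{align*}
\sigma_f/3=y_v-y'_{v'}+O(\eta).
\end{align*}
The tests $(v,v,0)$ and $(v,v,2)$ therefore have the same $\sigma_f$ modulo $3$. By (\ref{choice}) this residue is $0$, so $y'_v=y_v+O(\eta)$. For an edge $vv'$, (\ref{choice}) then gives $y_v-y_{v'}=\pm\frac13+O(\eta)$.

Fix a vertex $v_0$ in each connected component. For $v$ in that component, $y_v-y_{v_0}$ is within $O(rk\eta)\le1/20$ of a multiple of $1/3$. Color $v$ by this multiple. Adjacent vertices receive different colors.
\end{proof}

\subsection{Runtime bounds}

\begin{proof}[Proof of Lemma \ref{lem:reduction}]
Let $R$ be a large fixed power of $M$ and $R'=RM^{2L+2}$. Build $\bm D$ from a block of $R$ copies of each calibration column and a block of $R'$ copies of each test column. Insert $M$ zero columns between consecutive blocks. Then $N=M^{O(1)}$ and $\log M=O((d+k)\log B)$.

Suppose $\Gamma$ is $3$-colorable, and use the rigid objects of Lemma \ref{lem:yes}. During the zero columns they move at unit speed to their next positions. These columns cost $M^{O(1)}$ in total, independently of $R$, and we take $R$ larger than this amount. Hence $\OPT_\mu\lesssim R'r^6d^2/B^2$.

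Suppose $\Gamma$ is not $3$-colorable. Given rigid objects, select the best fitted column in each block. Lemma \ref{lem:no} shows that $\OPT_\infty\ge R'\eta^2$. By Lemma \ref{lem:freeze}, $\OPT_\mu\ge R'\eta^2/(1+L)$ for $\mu\ge N^2$.

Put $\tau=R'\eta^2/(4\rho(1+L))$. If $c_0$ is large, then $\tau\ge4$, and the two cases give $\OPT_\mu\le\tau/4$ and $\OPT_\mu\ge4\rho\tau$. Finally, replace the entries of $\bm D$ by rationals with $O(\log n)$ bits within distance $1/n$. The function $\sqrt{\OPT_\mu}$ is $1$-Lipschitz in $\bm D$, so it changes by at most $1\le\sqrt\tau/2$. The claimed gap remains.
\end{proof}

\begin{theorem}\label{thm:lower}
Assume ETH, and fix $L$ and a constant $\rho\ge1$. Consider deterministic $\rho$-approximation algorithms for the $L$-object problem. The following holds even if $C=1$, the entries of $\bm D$ have $O(\log n)$ bits, and $\mu$ is prescribed as $N^2$ or as $\infty$.
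\begin{itemize}
\item[(a)] If $L\ge2$, no such algorithm runs in time $\exp\big(o\big((\log n/\log\log n)^2\big)\big)$.
\item[(b)] If $L\ge2^t$ for an integer $t\ge2$, there is a $c>0$ such that no such algorithm runs in time
\begin{align*}
\exp\exp\Big(c\,\frac{(\log\log n)^t}{(\log\log\log n)^{t-1}}\Big).
\end{align*}
In particular, for $L\ge4$ none runs in time $\exp((\log n)^{O(1)})$.
\end{itemize}
\end{theorem}
\begin{proof}
We may assume that $\rho$ is an integer. A $\rho$-approximation distinguishes the two cases of Lemma \ref{lem:reduction}. Let $\Gamma$ have $v$ vertices.

(a) Take $r=k=d=\lceil\sqrt v\rceil$ and add isolated vertices. The vectors $\bm a_j=\bm e_j$ and $\bm b_j=(1,\dots,1)-\bm e_j$ form a $\{1\}$-matching family in $\Z_2^d$. We obtain $\sqrt v\le\log n\lesssim\sqrt v\log v$. The reduction and the algorithm together would decide $3$-colorability in time $2^{o(v)}$.

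(b) Take $r=v$ and $k=1$. Let $d$ be minimal such that Theorem \ref{thm:grolmusz} guarantees a family of size at least $v$. Then $|S|\le L-1$ and $\log v=\Theta((\log d)^t/(\log\log d)^{t-1})$. In particular $d=v^{o(1)}$, and $\log n\le d^2$ for large $v$. The reduction therefore takes time $2^{o(v)}$. Since $\log\log n\le2\log d$, the stated running time is at most $\exp(\sqrt v)$ if $c$ is small. This contradicts ETH.
\end{proof}

\begin{remark}
For three objects, Lemma \ref{lem:reduction} accepts matching families with $|S|=2$. Explicit families of this kind, with a fixed modulus and size superpolynomial in $d$, would exclude quasi-polynomial time for $L=3$ as well. We know neither such a construction nor a proof that none exists. The argument of Section 4 does not cover $L=3$ either, since a sum of three entries is not a potential difference.
\end{remark}

\section{Conclusion}

We studied the joint form of the inverse problem behind ORKA. Two moving and deforming objects can be fitted to arbitrary data within any fixed relative error in quasi-polynomial time, uniformly in the speed limit and the penalty. Under ETH, polynomial time does not suffice for any constant factor, and from four objects on, quasi-polynomial time does not suffice either. In particular, under ETH no polynomial time variant of the greedy extraction has a constant factor guarantee for all data and all penalties.

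The results are theoretical. The candidate graph is far too large for practical use, and we did not optimize the power of $\log n$ in the exponent. Three questions remain. The first is the case of three objects. The second is the complexity for a fixed finite $\mu$, which our lower bounds do not address. The third concerns cancellation: our hard instances rely on objects that hide each other's content, and it would be useful to know which additional model constraints remove this obstacle.

\end{document}
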